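\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{example}{Example}

\newcommand{\RSD}{\mathrm{RSD}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\ml}{\mathcal{L}}

\title{Sequential Multi-type Allocation\\ Singles Out Random Serial Dictatorship}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With one type of item and at least five agents, random serial dictatorship (RSD) is one of many mechanisms that are strategyproof, ex post Pareto-optimal and symmetric. We show that a second round of allocation removes all the others. We consider $n$ agents and $n$ items of each of several types. Preferences are lexicographic with a common importance order, and an agent's ranking of a later type may depend on her item of the first type. Suppose that a mechanism has the three properties, with symmetry required of the lottery over allocations, and that its lottery for the first type does not depend on preferences over later types. Then that lottery is RSD. We assume no form of non-bossiness, and later rounds may use all reports and be correlated with the first in any way. As a consequence, we determine for every dependency graph which independent compositions of symmetric local mechanisms are strategyproof and Pareto-optimal. We also treat separable preferences with arbitrary importance orders, when each agency sees only the rankings of its own type, the earlier allocations and a shared random seed. There, Pareto-optimality and symmetry alone force RSD with one order for all types.
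\end{abstract}

\section{Introduction}
A department assigns its students to research projects, and a month later assigns them to offices. The project matters more to every student, but the office she wants depends on the project she gets. This is a multi-type resource allocation problem (MTRA) \citep{Moulin95,MX16}: there are $p$ types of indivisible items, and each agent must receive one item of each type. There is no money, so students who want the same thing can only be treated equally by a lottery. The lottery for projects is drawn before anyone is asked about offices.

The usual choice is \emph{random serial dictatorship} (RSD), in which the agents pick in a uniformly random order. RSD is strategyproof and ex post Pareto-optimal, and it treats equals equally. It was long conjectured that no other mechanism for a single type has these properties. The conjecture holds for three agents \citep{BM01}, but \citet{BE25} refuted it for five or more. The characterizations of RSD by \citet{PT24} and \citet{Basteck25} therefore use further conditions on how the outcome responds to reports.

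\citet{SGWXC21} studied deterministic mechanisms that allocate the types one after another, when preferences are lexicographic with a common importance order $O$. All of their characterizations assume a form of non-bossiness. They closed by asking whether decentralized mechanisms for MTRAs can be fair, efficient and strategyproof, and under which preference domains. We address two questions: (1) \emph{which lotteries can an agency use if another agency allocates after it?} and (2) \emph{how does the answer depend on the preference domain?}

\subsection{Contributions}
Throughout, there are $n$ agents and $n$ items of each type. Call a mechanism \emph{non-anticipating} if its lottery for each type does not depend on the preferences over later types. This is a condition on timing only. It holds for the sequential mechanisms and conditional rule nets (CR-nets) of \citet{SGWXC21} and for all lotteries over them. It also allows later agencies to read every earlier report and every earlier coin toss.

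Our main result, Theorem~\ref{thm:main}, concerns $O$-legal lexicographic preferences in which some later type may depend on the first. It shows that \emph{every non-anticipating, strategyproof, Pareto-optimal and symmetric mechanism allocates the first type by RSD}, for every $n$. Here symmetry means that exchanging the bundles of two agents with the same preference leaves the lottery over allocations unchanged. Thus none of the symmetric alternatives to RSD can be followed by any second round without losing strategyproofness or Pareto-optimality. The theorem has a version for every type on which a later type may depend. We also show:
\begin{itemize}
\item In Corollary~\ref{cor:rank}, that dropping symmetry from these assumptions brings no gain on average. Under independent uniform rankings, the expected average rank in the first type is exactly that of a serial dictatorship.
\item In Theorem~\ref{thm:comp}, that an independent composition of symmetric local mechanisms is strategyproof and Pareto-optimal if and only if each local mechanism is, and every type on which another may depend is allocated by RSD.
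\item In Proposition~\ref{prop:tight}, that for $n\ge 6$ the main result fails without the timing condition.
\item In Theorem~\ref{thm:orders}, that for separable preferences with arbitrary importance orders, only one Pareto-optimal and symmetric mechanism is a lottery over CR-nets. It uses a single uniformly random picking order for all types.
\end{itemize}

The proof of the main result has two parts. First, an item of the later type that somebody wants must go to somebody who wants it. This turns the incentive constraints of single agents into an identity for the \emph{joint} distribution of the earlier allocation (Proposition~\ref{prop:bal}). Second, RSD is the only efficient and symmetric rule that satisfies this identity (Theorem~\ref{thm:rigid}).

\section{Related Work and Discussion}
For one type, \citet{Erdil14} found alternatives to RSD when agents have outside options, and \citet{BE25} found them without outside options. \citet{BH26} determined the market sizes at which the three classical axioms fix the assignment probabilities. They also showed that adding bounded invariance, their notion of non-bossiness and cross monotonicity does not restore uniqueness in large markets. \citet{PT24} obtain uniqueness under obvious strategyproofness.

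The closest result is due to \citet{Basteck25}, with a weakening of its efficiency axiom by \citet{DK25}. Basteck shows that an efficient and symmetric rule is RSD if it is \emph{pairwise responsive} in the sense of \citet{Gibbard77}: swapping two adjacent items in an agent's ranking does not change the probability of any allocation in which she holds neither. This is a condition of non-bossiness type. A strategyproof continuation does not by itself imply it (Example~\ref{eg:bossy}), so we cannot apply his theorem. Theorem~\ref{thm:rigid} replaces his condition by a strictly weaker one. From his proof we take the idea of moving unenvied items to the bottom of all rankings, one item at a time, and freezing an agent who holds the item. Under our condition a ranking cannot always be changed without losing the discrepancy from RSD. The new step is to freeze all agents for whom this happens, condition on their items, and show that the identity survives. Basteck's theorem allows several copies of an item, and ours does not.

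\citet{Knuth96} and \citet{AS98} showed that top trading cycles from random endowments is RSD. \citet{Bade20} extended this to every efficient, strategyproof and non-bossy deterministic rule with randomly assigned roles. Theorem~\ref{thm:main} gives the same conclusion for bossy and randomized rules, provided they can be continued by a second round.

For MTRAs, \citet{MT15} and \citet{MX16} characterize deterministic dictatorships using non-bossiness. \citet{AK16} study running strategyproof rules separately in each market, and \citet{Wang20} extend RSD and the probabilistic serial rule to several types.

\section{Preliminaries}
Let $N=\{1,\dots,n\}$ be the agents and $D_1,\dots,D_p$ the sets of items of the $p\ge2$ types, with $|D_t|=n$. A \emph{bundle} is an element of $D_1\times\dots\times D_p$. An \emph{allocation} is a tuple $(A_1,\dots,A_p)$ of bijections $A_t:N\to D_t$. A \emph{ranking} is a strict linear order on the items of one type.

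\paragraph{$O$-legal Lexicographic Preferences.}
Let $O=[1\rhd\dots\rhd p]$. A \emph{dependency graph} $G$ is a directed graph on the types in which every edge $(k,l)$ has $k<l$. We then call $l$ a \emph{child} of $k$. An agent has a \emph{table} for each type $t$, which gives a ranking of $D_t$ as a function of her own items of the parents of $t$. The table is \emph{unconditional} if this function is constant. She compares two bundles by her table for the first type at which they differ. We write $\ml_G$ for the set of these preferences.

\paragraph{Desirable Properties.}
A \emph{mechanism} $f$ maps each profile of preferences to a probability distribution over allocations. An \emph{upper set} of a preference is an initial segment of it. The mechanism satisfies:
\begin{itemize}
\item \emph{strategyproofness}, if no misreport raises the probability that an agent's bundle lies in an upper set of her true preference;
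\item \emph{Pareto-optimality}, if no allocation of positive probability is Pareto-dominated by another allocation;
\item \emph{symmetry}, if exchanging the bundles of two agents with the same preference does not change the probability of an allocation;
\item \emph{anonymity}, if renaming the agents in the profile renames them in the lottery.
\end{itemize}
Anonymity implies symmetry. The \emph{anonymization} of a mechanism is the average of its $n!$ versions with the agents renamed. It is anonymous, and it inherits strategyproofness and Pareto-optimality.

\paragraph{Local Mechanisms.}
A local mechanism, or \emph{rule}, is a mechanism $g$ for a single set $D$ of $n$ items. It maps profiles $R$ of rankings to distributions over bijections $A:N\to D$. For rules and their allocations we say \emph{efficient} in place of Pareto-optimal. An agent \emph{envies} another if she prefers the other's item to her own. Envy has no cycles in an efficient allocation. In the serial dictatorship $\SD_\sigma$, the agents take their best remaining items in the order $\sigma$, and $\RSD$ draws $\sigma$ uniformly. \emph{Common-order RSD} is the multi-type mechanism in which agents take their best remaining bundles in a uniformly random order.

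For $S\subseteq N$ and a map $\alpha:S\to D$, we write $g(R)[\alpha]$ for the probability that the allocation extends $\alpha$. It is $1$ if $S$ is empty and $0$ if $\alpha$ is not injective.

\paragraph{Sequential and Non-anticipating Mechanisms.}
The \emph{sequential composition} $(f_1,\dots,f_p)$ of $p$ rules applies them in the order $O$, each with fresh randomness. Rule $f_t$ receives the rankings of $D_t$ that the tables give for the items already allocated.

A mechanism is \emph{non-anticipating} if, for each $k$, the distribution of $A_k$ does not depend on the tables for types after $k$. Given such a mechanism, fix any tables for the types before $k$, and let the agents report unconditional rankings $R$ of $D_k$. The distribution of $A_k$, as a function of $R$, is a rule, which we call a \emph{rule induced at $k$}. Exactly one rule is induced at type $1$, and it gives the distribution of $A_1$ at every profile. For a sequential composition, the only rule induced at $k$ is $f_k$.

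\section{Properties of Non-anticipating Mechanisms Under Lexicographic Preferences}
We begin by noting that induced rules can be bossy.

\begin{example}\label{eg:bossy}
Let $n=3$ and number the items of type $1$. Agent $1$ takes her best bundle. Agent $2$ picks next if agent $1$'s second item of type $1$ has a smaller number than her third, and otherwise agent $3$ does. This mechanism is strategyproof, Pareto-optimal and non-anticipating. The rule induced at type $1$ is not pairwise responsive, since agent $1$ can change the allocation by swapping two items that she does not get.
\end{example}

So one agent's irrelevant comparisons can affect the joint distribution. What we can control is the combined effect of such changes by all agents in a set. Call two rankings \emph{$a$-equivalent} if they place the same set of items above the item $a$.

\begin{dfn}\label{dfn:bal}
Given a profile $R$, a set $S\subseteq N$, rankings $(R'_j)_{j\in S}$ and $T\subseteq S$, let $R^T$ be the profile obtained from $R$ by replacing $R_j$ with $R'_j$ for every $j\in T$. A rule $g$ is \emph{balanced} if
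\begin{equation}\label{eq:bal}
\sum_{T\subseteq S}(-1)^{|T|}\,g(R^T)[\alpha]=0
\end{equation}
whenever $S\neq\emptyset$, $\alpha:S\to D$, and $R'_j$ is $\alpha(j)$-equivalent to $R_j$ for every $j\in S$.
\end{dfn}

Two $a$-equivalent rankings are joined by adjacent swaps that do not involve $a$. For a pairwise responsive rule, all the probabilities in \eqref{eq:bal} are therefore equal, and the rule is balanced. This applies to RSD, since an agent who picks $a$ from some set also picks it under any $a$-equivalent ranking. By the next proposition, the rule in Example~\ref{eg:bossy} is balanced too.

\begin{prop}\label{prop:bal}
Let $f$ be a non-anticipating, strategyproof and Pareto-optimal mechanism on $\ml_G$. If type $k$ has a child in $G$, then every rule induced at $k$ is efficient and balanced.
\end{prop}
\begin{proof}
Let $g$ be induced at $k$. A Pareto improvement in type $k$ alone is a Pareto improvement of the bundles, because preferences are lexicographic. So $g$ is efficient.

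We prove \eqref{eq:bal} by induction on $|S|$. Let $l$ be a child of $k$ and fix $x\in D_l$. Give each $j\in S$ a table for type $l$ that ranks $x$ first if her item of type $k$ is $\alpha(j)$, and last otherwise. Let the agents outside $S$ always rank $x$ last. Keep the tables before $k$ that define $g$, and fix the tables for the other types after $k$ arbitrarily. Write $\Pr_T$ for probability under $f$ when the rankings of type $k$ are $R^T$. Since $f$ is non-anticipating, $A_k$ then has distribution $g(R^T)$.

For $j\in S$, let $E_j$ be the event $A_k(j)=\alpha(j)$. Suppose some $E_j$ occurs. The holder of $x$ cannot rank $x$ last, for then she and $j$ would both gain by exchanging their items of type $l$. So $x$ is held by an agent $i\in S$ for whom $E_i$ occurs. Hence
\begin{equation}\label{eq:cons}
\Pr\nolimits_T\Big(\bigcup_{j\in S}E_j\Big)=\sum_{j\in S}\Pr\nolimits_T\big(E_j\text{ and }A_l(j)=x\big).
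\end{equation}

\begin{claim}\label{cl:own}
The $j$-th term on the right of \eqref{eq:cons} does not depend on whether $j\in T$.
\end{claim}
\begin{proof}
Let $\succ$ and $\succ'$ be the preferences of $j$ with rankings $R_j$ and $R'_j$ for type $k$. If a set of bundles is an upper set of both, strategyproofness in both directions shows that it has the same probability under the two reports.

Take $u\in D_1\times\dots\times D_l$ with $u_k=\alpha(j)$ and $u_l=x$. The bundles that extend $u$ form an interval $I$ in both preferences. Another bundle $y$ lies above $I$ if and only if $y_t$ is ranked above $u_t$ at the first type $t$ where $y$ and $u$ differ. For $t\ne k$ the two preferences have the same table, and for $t=k$ their rankings are $u_k$-equivalent. So the set $U$ of bundles above $I$ is the same for both. Now $U$ and $U\cup I$ are common upper sets, and $I$ has the same probability under both reports. Summing over $u$ proves the claim.
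\end{proof}

Multiply \eqref{eq:cons} by $(-1)^{|T|}$ and sum over $T\subseteq S$. The right side vanishes by Claim~\ref{cl:own}. Inclusion--exclusion on the left gives
\[
\sum_{\emptyset\ne V\subseteq S}(-1)^{|V|+1}\sum_{T\subseteq S}(-1)^{|T|}\,g(R^T)[\alpha|_V]=0 .
\]
For $V\ne S$, group the terms of the inner sum by $T\setminus V$. Each group vanishes by the induction hypothesis for $V$. Only $V=S$ remains, which is \eqref{eq:bal}.
\end{proof}

The next theorem involves a single type and no incentive condition.

\begin{thm}\label{thm:rigid}
For $n$ agents and $n$ items, RSD is the only rule that is efficient, symmetric and balanced.
\end{thm}
\begin{proof}
RSD has the three properties. Suppose that $g\ne\RSD$ has them too, and put $\delta=g-\RSD$. Then $\delta$ is symmetric, and $\delta(R)[A]\neq0$ only if $A$ is efficient at $R$. Moreover, $\delta$ satisfies \eqref{eq:bal} for every $S$, including the empty set, because its total mass is zero.

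A \emph{stage} consists of a set $L\subseteq N$ of \emph{live} agents, a list $Z$ of distinct items, and a fixed ranking and an item $\beta(j)$ for each agent $j\notin L$. A profile is \emph{admissible} if the agents outside $L$ have their fixed rankings and the ranking of every live agent ends with the list $Z$. A stage is \emph{good} if:
\begin{enumerate}
\item[(i)] for every $S\subseteq L$, possibly empty, and every $\alpha:S\to D$,
\[
\sum_{T\subseteq S}(-1)^{|T|}\,\delta(R^T)[\alpha\cup\beta]=0
\]
whenever $R$ and $R^S$ are admissible and each $R'_j$ is $\alpha(j)$-equivalent to $R_j$;
\item[(ii)] $\delta(R)[A]\ne0$ for some admissible $R$ and some allocation $A$ extending $\beta$.
\end{enumerate}
The stage with $L=N$ and $Z$ empty is good. Take a good stage in which $Z$ is as long as possible, and let $Y$ be the set of items not in $Z$.

If $Y$ is empty, there is only one admissible profile, and all live agents have the same ranking in it. By symmetry, $\delta$ takes the same value on all allocations extending $\beta$. These values sum to zero by (i) with $S=\emptyset$, contrary to (ii). So $Y$ is not empty. We reach a contradiction by constructing a good stage with a longer list.

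\medskip\noindent$\bullet$~\textbf{Step 1. Choosing the next item.}
Call $z\in Y$ \emph{spare} in a pair $(R,A)$ if no live agent who holds an item of $Y$ prefers $z$ to her item. Every pair as in (ii) has a spare item. Indeed, if no live agent holds an item of $Y$, any $z\in Y$ is spare. Otherwise, as envy is acyclic, one of the live agents holding items of $Y$ is envied by none of the others, and her item is spare.

Fix an item $z$ that is spare in some pair as in (ii). Call every such pair in which $z$ is spare a \emph{witness}. A live agent is \emph{high} in a profile if she does not rank $z$ last among the items of $Y$. Choose a witness $(R,A)$ with as few high agents as possible. Subject to this, choose it so that $z$ is not held by a high agent, if that is possible.

\medskip\noindent$\bullet$~\textbf{Step 2. The new stage.}
Let $W$ be the set of high agents in $R$, and let $V$ consist of those who do not hold $z$ in $A$. Thus $W\setminus V$ has at most one member. The new stage has live agents $L^*=L\setminus W$, and its list is $z$ followed by $Z$. The agents of $W$ are fixed at their rankings in $R$, and the fixed items are $\beta^*=\beta\cup A|_W$. The pair $(R,A)$ shows that the new stage satisfies (ii). Every profile admissible for the new stage is admissible for the old one. The words spare, high and witness will continue to refer to the old stage.

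For $j\in V$, let $R_j^-$ be $R_j$ with $z$ moved to the last position among the items of $Y$. This ranking is $A(j)$-equivalent to $R_j$. Indeed, if $A(j)$ is in $Z$, then all of $Y$ stays above it. If $A(j)\in Y$, then $z$ was already below it, since $z$ is spare and $A(j)\neq z$. Put $\gamma=\beta\cup A|_V$.

\begin{claim}\label{cl:vanish}
Let $Q$ be admissible for the new stage, let $X\subseteq V$, and let $\widetilde Q$ be obtained from $Q$ by giving each $j\in X$ the ranking $R_j^-$. If an allocation $B$ extends $\gamma$ and $\delta(\widetilde Q)[B]\neq0$, then $X$ is empty and $B$ extends $\beta^*$.
\end{claim}
\begin{proof}
We first show that $z$ is spare in $(\widetilde Q,B)$. The agents of $L^*\cup X$ rank $z$ last in $Y$. The agents of $V\setminus X$ have the same rankings and items as in $(R,A)$. There remains the agent $h\in W\setminus V$, if she exists. Suppose that $B(h)\in Y$ and that she prefers $z$ to $B(h)$. Since $A(h)=z$, the map $\gamma$ does not assign $z$, so in $B$ it is held by an agent of $L^*$. That agent ranks $z$ last in $Y$ and therefore prefers $B(h)$. The two agents envy each other, which is impossible because $B$ is efficient at $\widetilde Q$.

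So $(\widetilde Q,B)$ is a witness, and its set of high agents is $W\setminus X$. By minimality, $X$ is empty. If $W=V$, then $\gamma=\beta^*$ and we are done. Otherwise, by the second criterion in Step 1, $z$ is held by a high agent in every witness with $|W|$ high agents. In $B$ this agent can only be $h$. Hence $B$ extends $\beta^*$.
\end{proof}

\noindent$\bullet$~\textbf{Step 3. The new stage satisfies (i).}
Let $S\subseteq L^*$, $\alpha$, $Q$ and $(Q'_j)_{j\in S}$ be as in (i) for the new stage. Apply (i) for the old stage to the set $S\cup V$, the map $\alpha\cup A|_V$ and the profile $Q$. Use the replacements $Q'_j$ for $j\in S$ and $R_j^-$ for $j\in V$.

Every term of that identity is, up to sign, a sum of values of $\delta$ on allocations extending $\gamma$. By Claim~\ref{cl:vanish}, applied to the profiles $Q^T$ with $T\subseteq S$, each term in which an agent of $V$ changes her ranking is zero. In the remaining terms only allocations extending $\beta^*$ contribute. Therefore
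\[
0=\sum_{T\subseteq S}(-1)^{|T|}\,\delta(Q^T)[\alpha\cup\gamma]
=\sum_{T\subseteq S}(-1)^{|T|}\,\delta(Q^T)[\alpha\cup\beta^*].
\]
The new stage is good and has a longer list, a contradiction.
\end{proof}

\section{Fairness and Strategyproofness of Sequential Mechanisms}
We can now prove the main result.

\begin{thm}\label{thm:main}
Let $f$ be a non-anticipating, strategyproof and Pareto-optimal mechanism on $\ml_G$. Let $g$ be a rule induced at a type that has a child in $G$. Then:
\begin{enumerate}
\item[(1)] if $g$ is symmetric, then $g=\RSD$;
\item[(2)] whether or not $g$ is symmetric, its anonymization is $\RSD$.
\end{enumerate}
In particular, if $f$ is symmetric and type $1$ has a child, then at every profile the allocation of type $1$ has the distribution given by RSD.
\end{thm}
\begin{proof}
By Proposition~\ref{prop:bal}, $g$ is efficient and balanced, so (1) follows from Theorem~\ref{thm:rigid}. Both properties are preserved by renaming the agents and by averaging, and the anonymization is symmetric. This gives (2). Finally, if $f$ is symmetric, then so is the rule induced at type $1$, as we see by giving all agents the same tables for the later types.
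\end{proof}

\begin{cor}\label{cor:rank}
Let $g$ be as in Theorem~\ref{thm:main}. If the probabilities with which individual agents receive individual items under $g$ are anonymous, then they equal those of RSD. With no fairness assumption, if the rankings are independent and uniform, then the expected average rank of the agents' items under $g$ is $(1+1/n)H_n-1$, where $H_n=\sum_{s\le n}1/s$.
\end{cor}
\begin{proof}
Anonymization changes neither anonymous assignment probabilities nor the expected average rank, so we may apply Theorem~\ref{thm:main}(2). In a serial dictatorship, an agent who picks among $s$ items has expected rank $(n+1)/(s+1)$ \citep{Knuth96}. Averaging over $s=1,\dots,n$ gives the formula.
\end{proof}

For sequential compositions we obtain a complete description, for every dependency graph.

\begin{thm}\label{thm:comp}
A sequential composition $(f_1,\dots,f_p)$ of symmetric rules is strategyproof and Pareto-optimal on $\ml_G$ if and only if every $f_t$ is strategyproof and efficient, and $f_t=\RSD$ for every type $t$ that has a child in $G$.
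\end{thm}
\begin{proof}
$\Rightarrow$: Consider unconditional tables. An improvement in type $t$ alone improves the bundles, so every $f_t$ is efficient. Give the agents distinct first choices in each type before $t$. They receive these items with certainty, so a manipulation of $f_t$ would be a manipulation of the composition. The last condition is Theorem~\ref{thm:main}(1).

$\Leftarrow$: Suppose that an allocation of positive probability is Pareto-dominated. At the first type $t$ where the two allocations differ, we obtain an improvement on the output of $f_t$. This is impossible, as in \citet[Theorem~1]{SGWXC21}.

For strategyproofness, fix the picking orders of the types that have children. Compare a run in which agent $j$ is truthful with one in which she is not. Types without children affect nobody's rankings. So in each run all rankings are determined, the types with children are allocated deterministically, and the other types are allocated by independent lotteries.

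Let $k$ be the first type with a child whose allocation differs between the runs, and put $k=p+1$ if there is none. At every type up to $k$, the rankings of the others and the true ranking of $j$ are the same in both runs. If $k\le p$, then $j$ picks from the same set at type $k$ in both runs, and her picks must differ. So her truthful item is strictly better. At each type $t<k$ without a child, her truthful lottery stochastically dominates the other, since $f_t$ is strategyproof. Couple these pairs of lotteries, independently across types, so that her truthful item is always weakly better. Then her truthful bundle is always weakly better, as required.
\end{proof}

For $n\ge5$ there are strategyproof, efficient and anonymous rules whose assignment probabilities differ from those of RSD \citep{BE25}. By Theorem~\ref{thm:comp}, they may be used at exactly those types that have no child. So the condition on $G$ in Theorem~\ref{thm:main} is needed. We now show that the timing condition is needed too. Like the constructions of \citet{BE25} and \citet{BH26}, which build on \citet{Erdil14}, ours changes a mechanism on a few profiles and then anonymizes it.

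\begin{prop}\label{prop:tight}
For $n\ge6$ and any $G$, there is an anonymous, strategyproof and Pareto-optimal mechanism on $\ml_G$ whose assignment probabilities for type $1$ differ from those of RSD.
\end{prop}
\begin{proof}
Let $a,b,c,c',d,d'$ be distinct items of type $1$. Fix four preferences with unconditional tables and with distinct first choices in each later type. Let their rankings of type $1$ begin as follows:
\[
1:\ a,c\qquad 2:\ a,c'\qquad 3:\ b,d\qquad 4:\ b,d'.
\]
Run common-order RSD with one change. If agents $1$ to $4$ report exactly these preferences, replace the order $(2,1,3,4,5,\dots,n)$ by $(2,1,4,3,5,\dots,n)$, and the order $(1,2,4,3,5,\dots,n)$ by $(1,2,3,4,5,\dots,n)$.

The replacements do not affect agents $1$ and $2$, and for agents $3$ and $4$ they cancel. So these four agents have the same lotteries over bundles as under common-order RSD, at every profile. Every other agent faces a lottery over serial dictatorships that does not depend on her report. The mechanism is thus strategyproof, and it is Pareto-optimal. Let $f$ be its anonymization.

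Let agents $1$ to $4$ report the four preferences. Let agent $5$ rank $c$ first and $d$ second, and let the remaining agents rank $c'$ first and end with $d,c$. At this profile only the renamings that fix agents $1$ to $4$ differ from common-order RSD. When these four pick first, agent $5$ gets $d$ exactly if they take $c$ and leave $d$, whatever the order of the others. Among the four orders above, this happens only for $(2,1,3,4,\dots)$, which was removed. So agent $5$ gets $d$ with smaller probability under $f$ than under RSD.
\end{proof}

\section{Sequential Mechanisms Without a Common Importance Order}
When $G$ has no edges, Theorem~\ref{thm:comp} leaves every agency free to choose its own rule. This freedom disappears if agents disagree about importance. In a \emph{separable lexicographic} preference, an agent has one ranking of each type and her own importance order. A \emph{CR-net} computes $A_1,\dots,A_p$ deterministically and in turn, where $A_t$ depends only on the rankings of type $t$ and on $A_1,\dots,A_{t-1}$ \citep{SGWXC21}. It does not see the importance orders. A \emph{lottery over CR-nets} draws a CR-net independently of the reports. It describes agencies that share a random seed and observe earlier allocations.

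\begin{thm}\label{thm:orders}
On the domain of all separable lexicographic preferences over $p\ge2$ types, a lottery over CR-nets is Pareto-optimal and symmetric if and only if it gives the same distribution as common-order RSD at every profile. In particular, such a mechanism is strategyproof.
\end{thm}
\begin{proof}
Common-order RSD has the stated properties. Conversely, take a Pareto-optimal and symmetric lottery. There are finitely many CR-nets, and each net $\omega$ of positive probability is Pareto-optimal at every profile.

Under such a net it never happens that $i$ envies $j$ in type $1$ while $j$ envies $i$ in a type $t>1$. Otherwise, let type $1$ be most important to $i$ and type $t$ to $j$. The allocation is unchanged, and both gain by exchanging their items of these two types.

For a bijection $A:N\to D_1$, apply the second round of $\omega$ after $A$, with all agents reporting one fixed ranking of $D_2$. Let $\sigma_\omega(A)$ list the agents from the best item received to the worst. In that round each agent envies all her predecessors. So whenever $\omega$ outputs $A$ at a profile $R$ of rankings of $D_1$, nobody envies a successor in type $1$, and
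\begin{equation}\label{eq:sd}
A=\SD_{\sigma_\omega(A)}(R).
\end{equation}

For an order $\sigma$, let $R(\sigma,A)$ be the profile in which everybody ranks the items of type $1$ in the $\sigma$-order of their holders in $A$. By symmetry, $A$ is output at this profile with probability $1/n!$. By \eqref{eq:sd}, it is output there only by nets with $\sigma_\omega(A)=\sigma$. Hence $\Pr(\sigma_\omega(A)=\sigma)\ge1/n!$ for every $\sigma$. These probabilities sum to one, so all equal $1/n!$. It also follows that every net $\omega$ of positive probability outputs $A$ at $R(\sigma_\omega(A),A)$.

At that profile each agent envies all her predecessors in type $1$. So nobody envies a successor in any later type, whatever the rankings of the later types are. The later rounds depend on the first only through $A$. Thus, whenever $\omega$ outputs $A$, it allocates every type by the serial dictatorship with order $\sigma_\omega(A)$.

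Finally, fix a profile with rankings $R$ of type $1$. By \eqref{eq:sd}, the order $\sigma$ is used only if $\sigma_\omega(\SD_\sigma(R))=\sigma$, which has probability $1/n!$. Some order is always used, so each is used with probability exactly $1/n!$.
\end{proof}

\section{Conclusion and Future Work}
Strategyproofness, Pareto-optimality and symmetry do not determine how a single type should be allocated. They do determine the first round of a non-anticipating mechanism, once preferences in a later round may depend on its outcome. For independent compositions of symmetric rules, the dependency graph tells exactly which agencies must use RSD. For lotteries over CR-nets under separable preferences with arbitrary importance orders, Pareto-optimality and symmetry require all agencies to use the same uniformly random order.

Theorem~\ref{thm:main} does not describe the correlation between types, and for types after the first it speaks only about unconditional rankings. We leave three questions open. Does equal treatment of equals in individual probabilities alone force the assignment probabilities of RSD? Does Theorem~\ref{thm:rigid} extend to items with several copies? Under separable preferences with arbitrary importance orders, must every non-anticipating, strategyproof, Pareto-optimal and symmetric mechanism allocate the first type by RSD?

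\end{document}
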